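# Lower semicontinuity of the feasible set mapping of continuous linear systems relative to its domain: characterizations and sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consistent systems of linear inequalities in $\mathbb R^n$ indexed by a compact space $T$. The coefficients and their perturbations belong to a normed space $U$ of continuous functions which contains the constants and whose norm dominates the uniform norm. For every such $U$ we characterize the lower semicontinuity of the feasible set mapping relative to its domain, both under right-hand side and under left-hand side perturbations. For smooth systems with $T\subset\mathbb R^m$ and $U=C^k(T)$, the property is independent of $k$ once $k\ge2$ (left-hand side) or $k\ge 2c+2$ (right-hand side), where $c$ is the codimension of the feasible set. In the latter range it suffices to test polynomial perturbations of degree at most $2c+2$. Examples show that neither bound can be lowered in general, the second one for any value of $c$.

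**Mathematics Subject Classification:** *Primary*: 49K40, 90C34; *Secondary*: 15A39, 49J53.

**Key words:** Stability, feasible set mapping, semi-infinite systems, smooth perturbations

## 1 Introduction

Let $T$ be a nonempty compact Hausdorff space. We study systems
$$\sigma=(a,b)=\{a_t'x\le b_t,\ t\in T\}$$
in the unknown $x\in\mathbb R^n$, with $a:T\to\mathbb R^n$ and $b:T\to\mathbb R$ continuous. The solution set of $\sigma$ is denoted by $\mathcal F(\sigma)$.

As in Daniilidis, Goberna, López and Lucchetti [5], $\mathcal F^R$ is the restriction of $\mathcal F$ to the consistent systems. Restricting further to the systems with a fixed left-hand side $a$ gives $\mathcal F_a^R$, which models right-hand side (RHS) perturbations. Fixing $b$ gives $\mathcal F_b^R$, which models left-hand side (LHS) perturbations. Our aim is to decide when these mappings are lower semicontinuous, and how the answer depends on the regularity of the perturbations as functions of $t$.

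**Topology on the parametric space.** We let the coefficients range over a space of the following kind.

**Definition 1.1** (Admissible space). A normed space $U$ of continuous real functions on $T$ is *admissible* if $1\in U$, $\|1\|=1$, and $\|f\|_\infty\le\|f\|$ for all $f\in U$.

The parametric space is $\Theta=U^{n+1}$. The main examples are these.

1. $U=C(T)$ is the continuous setting of [5]. It includes the bounded setting over an arbitrary set $T_0$, because $\ell^\infty(T_0)=C(\beta T_0)$ and extending a system to the Stone–Čech compactification $\beta T_0$ does not change its solutions.
2. $U=\operatorname{Lip}(T)$, for a compact metric space $(T,\rho)$, is normed by the larger of the uniform norm and the Lipschitz constant. Replacing $\rho$ by $\rho^\alpha$, $0<\alpha<1$, gives the Hölder spaces.
3. $U=C^k(T)$, for a compact set $T\subset\mathbb R^m$, is defined as follows. Fix a closed ball $B$ with $T\subset\operatorname{int}B$, and norm $C^k(B)$ by the largest uniform norm of a partial derivative of order at most $k$. Then $C^k(T)$ is the space of restrictions to $T$, with the quotient norm.

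For a sequence of sets we write $\operatorname{Liminf}A_j=\{x: d(x,A_j)\to0\}$, which is a closed set. Each of the three mappings is *lower semicontinuous (lsc) at $\sigma$ in $U$* if $\mathcal F(\sigma)\subset\operatorname{Liminf}\mathcal F(\sigma_j)$ for every sequence of its domain that converges to $\sigma$ in $\Theta$. A stronger norm admits fewer sequences. Thus, for smooth data, lsc in $C^k(T)$ implies lsc in $C^{k+1}(T)$.

**Notation.** Throughout, $U$ is admissible, $\sigma=(a,b)\in\Theta$ is consistent, and $F=\mathcal F(\sigma)$. We write $\operatorname{ri}F$ for the relative interior of $F$, $L$ for the linear subspace parallel to its affine hull, and $c=n-\dim F$. The orthogonal projections onto $L$ and $L^\perp$ are $P$ and $Q$, and $|\cdot|$ is the Euclidean norm. The convex conical hull is denoted by $\operatorname{cone}$, with $\operatorname{cone}\emptyset=\{0\}$.

The *slack* of $x\in\mathbb R^n$ is the function $s_x=b-a'x\in U$. An index $t$ is *active* at $x$ if $s_x(t)=0$, and $x$ is a *Slater point* if $s_x>0$ on $T$. We use two standard facts about consistent continuous systems [8, Chapters 5 and 6].

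**(F1)** There is no Slater point if and only if $0\in\operatorname{conv}\{(a_t,b_t):t\in T\}$.

**(F2)** If there is a Slater point and $y$ maximizes $z\mapsto v'z$ over the feasible set, then $v\in\operatorname{cone}\{a_t: t\text{ active at }y\}$.

Our criteria are expressed through the following notion.

**Definition 1.2** (Activable sets). Let $x\in F$. A function $p$ *activates* $S\subset T$ at $x$ if $s_x+p\ge0$ on $T$ and $s_x+p=0$ on $S$. A finite set $S$ is *$\delta$-activable* at $x$ if it is activated by some $p\in U$ with $\|p\|\le\delta$. An index $t$ is $\delta$-activable if $\{t\}$ is.

**Earlier work.** The unrestricted mapping $\mathcal F$ is lsc at $\sigma$ exactly when there is a Slater point [8, Chapter 6]. For the restricted mappings the following is known.

**Theorem 1.3** ([5, Corollary 2.4 and Propositions 3.5, 3.10, 4.5]). *Let $U=C(T)$.*

(i) *$\mathcal F^R$ is lsc at $\sigma$ if and only if $\sigma$ has a Slater point or $F$ is a singleton.*

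(ii) *$\mathcal F_a^R$ is lsc at $\sigma$ if $F$ is a singleton, if $T$ is finite, or if $0\notin\operatorname{cl}\operatorname{conv}\{(a_t,b_t):a_t\ne0\}$.*

(iii) *$\mathcal F_b^R$ is lsc at $\sigma$ if $\sigma$ has a Slater point or $F$ is a singleton. In any other case it can be lsc only if $F$ lies in a ray.*

The case left open in (iii) is settled in [5, Proposition 4.12] for finite systems without trivial inequalities. LHS perturbations are studied further in [6], and Lipschitz-type properties in [3, 4], always for the uniform norm. Perturbations that are smooth in $t$ are customary in nonlinear semi-infinite optimization, where topological stability of the feasible set is tied to a constraint qualification [9]. Here the interesting systems are those that have no Slater point.

The RHS problem is an instance of the question of when a linear map is open on a convex set; see [11, 12] for necessary conditions and for sufficient conditions. It also has a classical relative in the lower semicontinuity of metric projections in $C(T)$ [1, 2].

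**Structure and scope.** Section 2 contains a lemma that serves all three types of perturbation. In Sections 3 and 4 we replace parts (ii) and (iii) of Theorem 1.3 by necessary and sufficient conditions, valid in every admissible space (Theorems 3.2 and 4.1). The feasible set may be unbounded, and trivial inequalities are allowed. The main consequence is the following result, for which we know of no precedent.

**Theorem 1.4** (Smoothness thresholds). *Let $T\subset\mathbb R^m$ be compact, and let the coefficients of the consistent system $\sigma$ be restrictions of $C^\infty$ functions. Lower semicontinuity at $\sigma$ in $C^k(T)$ does not depend on $k$ in the following ranges:*

(i) *$k\ge0$, for $\mathcal F^R$;*

(ii) *$k\ge 2c+2$, for $\mathcal F_a^R$;*

(iii) *$k\ge2$, for $\mathcal F_b^R$.*

*For every $c\ge0$ there is such a system at which $\mathcal F_a^R$ is lsc in $C^{2c+2}(T)$ but not in $C^{2c+1}(T)$. There is also one at which $\mathcal F_b^R$ is lsc in $C^2(T)$ but not in $C^1(T)$.*

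Part (i) needs only the argument of [5] (Proposition 2.2). Part (ii) and its sharpness are Theorem 3.6 and Proposition 3.7. Part (iii) and its sharpness are Theorem 4.3 and Example 4.4. Systems with unbounded coefficients, which [5] also allows, are not treated.

## 2 Perturbing all the data

A point of $F$ may be lost because the perturbed feasible sets are far from it, or even escape to infinity. The next lemma shows that the loss can nevertheless be detected close to that point.

**Lemma 2.1** (Detecting a lost point). *Let $\sigma_j=(a^j,b^j)$ be consistent systems converging to $\sigma$ in $\Theta$, and let $x^0\in\operatorname{ri}F\setminus\operatorname{Liminf}\mathcal F(\sigma_j)$. Then there are points $x\in\operatorname{ri}F$, arbitrarily close to $x^0$, with the following property. Along a subsequence there exist $\delta_j\to0$ and sets $S_j$, $\delta_j$-activable at $x$ for $\sigma$, such that*
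$$\operatorname{cone}\{a^j_t:t\in S_j\}\cap L\ne\{0\}.$$

*Proof.* After a translation we may assume $x^0=0$, so that $b\ge0$ and $F\subset L$. Put
$$Z=\{z:|Pz|\le r,\ |Qz|\le r\}.$$
Passing to a subsequence and taking any sufficiently small $r>0$, we have $Z\cap L\subset\operatorname{ri}F$ and $Z\cap\mathcal F(\sigma_j)=\emptyset$ for all $j$. By compactness,
$$\min_{z\in Z}\max_{t\in T}\big((a^j_t)'z-b^j_t\big)>0 .$$
Hence we can add to $b^j$ a positive constant smaller than $1/j$ and keep $Z\cap\mathcal F(\sigma_j)=\emptyset$. After this change $\sigma_j$ has a Slater point $z_j$.

For $\theta\in[0,1]$ let
$$G_j(\theta)=\mathcal F\big(a^j,(1-\theta)b+\theta b^j\big).$$
Since $b\ge0$, the point $\theta z_j$ is a Slater point of this system when $\theta>0$, and it lies in $Z$ when $\theta$ is small. By compactness there is a largest $\theta_j$ such that $G_j:=G_j(\theta_j)$ meets $Z$, and $0<\theta_j<1$.

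The set $G_j$ misses $\operatorname{int}Z$. Indeed, if $y\in G_j\cap\operatorname{int}Z$, then for small $\varepsilon>0$ the point $(1-\varepsilon)y+\varepsilon z_j$ lies in $Z\cap G_j((1-\varepsilon)\theta_j+\varepsilon)$, against the maximality of $\theta_j$.

Take $y_j\in G_j\cap Z$. By separation there is $v_j\neq0$ such that $y_j$ maximizes $v_j'z$ over $G_j$ and minimizes it over $Z$. Along a subsequence, $y_j\to x\in F\cap Z\subset L\cap Z$. Thus $x\in\operatorname{ri}F$, $|x|\le r$, and $|Qy_j|<r$ for large $j$. For such $j$, every small displacement of $y_j$ along $L^\perp$ stays in $Z$, which forces $v_j\in L$.

By (F2), $v_j\in\operatorname{cone}\{a^j_t:t\in S_j\}$ for a finite set $S_j$ of zeros of the nonnegative function
$$f_j=(1-\theta_j)b+\theta_jb^j-(a^j)'y_j .$$
Finally, $f_j-s_x$ activates $S_j$ at $x$ and tends to $0$ in $U$. $\square$

The next statement is Theorem 1.3(i) in an arbitrary admissible space. The necessity argument is that of [5, Proposition 2.2], which uses only perturbations that are constant in $t$.

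**Proposition 2.2** (Lower semicontinuity of $\mathcal F^R$). *The mapping $\mathcal F^R$ is lsc at $\sigma$ in $U$ if and only if $\sigma$ has a Slater point or $F$ is a singleton.*

*Proof.* Slater points, when they exist, are dense in $F$, and each of them remains feasible under small perturbations. If $F$ is a singleton, then $L=\{0\}$ and Lemma 2.1 shows that its point cannot be lost.

Suppose now that there is no Slater point and that $x,y\in F$ are distinct. Choose $v$ and $w$ with $v'y\le w<v'x$. For $\varepsilon>0$, the point $y$ solves $(a+\varepsilon v,b+\varepsilon w)$. By (F1), all solutions $z$ of this system satisfy $v'z\le w$. Hence $x$ is lost as $\varepsilon\searrow0$. $\square$

## 3 Perturbing the right-hand side

Let $M_+(T)$ be the cone of finite nonnegative Radon measures on $T$. For a signed measure $\nu$ put
$$\|\nu\|_*=\sup\Big\{\int f\,d\nu: f\in U,\ \|f\|\le1\Big\}.$$
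The following simple mechanism turns out to account for every failure of lower semicontinuity.

**Lemma 3.1** (Cuts). *Let $x\in\operatorname{ri}F$, $p_j\in C(T)$ and $\lambda_j\in M_+(T)$. Assume that $s_x+p_j\ge0$, that $\int(s_x+p_j)\,d\lambda_j\to0$, and that $v_j=\int a\,d\lambda_j$ is a unit vector of $L$. Then the systems $(a,b+p_j)$ are consistent and $F\not\subset\operatorname{Liminf}\mathcal F(a,b+p_j)$.*

*Proof.* The point $x$ solves $(a,b+p_j)$, and every solution $z$ satisfies $v_j'(z-x)\le\int(s_x+p_j)\,d\lambda_j$. Let $v$ be a cluster point of $(v_j)$. For small $r>0$, the point $x+rv$ belongs to $F$ but not to the lower limit. $\square$

**Theorem 3.2** (Characterization of lsc for $\mathcal F_a^R$). *In every admissible space $U$, the following are equivalent.*

(i) *$\mathcal F_a^R$ is lsc at $\sigma$.*

(ii) *For each $x\in\operatorname{ri}F$ there is $\delta>0$ such that every set $S$ that is $\delta$-activable at $x$ satisfies*
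$$\operatorname{cone}\{a_t:t\in S\}\cap L=\{0\}.\tag{1}$$

(iii) *Condition* (ii) *holds for the sets $S$ with at most $c+1$ elements.*

(iv) *For each $x\in\operatorname{ri}F$ there is $\delta>0$ such that no $\lambda\in M_+(T)$ with $\int a\,d\lambda\in L\setminus\{0\}$ satisfies*
$$\int s_x\,d\lambda\le\int s_x\,d\mu+\delta\|\lambda-\mu\|_*\quad\text{for all }\mu\in M_+(T).\tag{2}$$

Condition (iv) involves only the nominal data and the norm. Inequality (2) is approximate minimality in the sense of Ekeland's variational principle.

*Proof.* (i)$\Rightarrow$(iv). Suppose that (iv) fails at $x$. Inequality (2) is invariant under positive scaling of $\lambda$. So there are measures $\lambda_j$ satisfying (2) with $\delta=1/j$ and such that $\int a\,d\lambda_j$ is a unit vector of $L$. Consider
$$\Phi(p,\mu)=\int(s_x+p)\,d(\lambda_j-\mu)$$
for $p\in U$ with $\|p\|\le1/j$ and $\mu\in M_+(T)$ with $\mu(T)\le\lambda_j(T)$. This function is affine in each variable and weak\* continuous in $\mu$. Both variables range over convex sets, the second of which is weak\* compact. The minimax theorem [7] and (2) give
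$$\inf_p\max_\mu\Phi=\max_\mu\inf_p\Phi=\max_\mu\Big(\int s_x\,d(\lambda_j-\mu)-\frac1j\|\lambda_j-\mu\|_*\Big)\le0 .$$
On the other hand,
$$\max_\mu\Phi(p,\mu)=\int\big(s_x+p+e(p)\big)\,d\lambda_j,\qquad e(p):=\max\{0,-\min_T(s_x+p)\}\le\frac1j .$$
For a suitable $p$, the function $p_j=p+e(p)$ therefore satisfies $\|p_j\|\le2/j$, $s_x+p_j\ge0$ and $\int(s_x+p_j)\,d\lambda_j\le1/j$. By Lemma 3.1, (i) fails.

(iv)$\Rightarrow$(ii). Let $p$ activate $S$, with $\|p\|\le\delta$, and let $\lambda\in M_+(T)$ be carried by $S$. Then $\int(s_x+p)\,d\lambda=0\le\int(s_x+p)\,d\mu$ for all $\mu\in M_+(T)$. This implies (2), so $\int a\,d\lambda\notin L\setminus\{0\}$.

(ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). Suppose that (i) fails. Since lower limits are closed, some point of $\operatorname{ri}F$ is lost. Lemma 2.1, with $a^j=a$, gives $x\in\operatorname{ri}F$ and $\delta_j$-activable sets $S_j$, with $\delta_j\to0$, together with nonzero vectors $v_j\in L\cap\operatorname{cone}\{a_t:t\in S_j\}$. Then
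$$(0,|v_j|^2)\in\operatorname{cone}\{(Qa_t,v_j'a_t):t\in S_j\}\subset L^\perp\times\mathbb R .$$
By Carathéodory's theorem, at most $c+1$ indices of $S_j$ suffice in this representation. They form a $\delta_j$-activable set that violates (1), so (iii) fails. $\square$

For the uniform, Hölder and Lipschitz norms, the indices can be tested one at a time.

**Corollary 3.3** (Uniform and Lipschitz norms). *Let $U=C(T)$ or $U=\operatorname{Lip}(T)$. Then $\mathcal F_a^R$ is lsc at $\sigma$ if and only if for each $x\in\operatorname{ri}F$ there is $\delta>0$ such that $a_t\in L^\perp$ for every index $t$ that is $\delta$-activable at $x$.*

*In $C(T)$ these indices are those with $s_x(t)\le\delta$. In $\operatorname{Lip}(T)$ they are those with*
$$s_x(t)\le\delta\quad\text{and}\quad s_x(t)\le s_x(\tau)+\delta\rho(t,\tau)\ \text{ for all }\tau\in T.\tag{3}$$

*Proof.* A $\delta$-activable index clearly satisfies the stated inequalities. Conversely, all the indices that satisfy them are activated by one function of norm at most $\delta$, namely
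$$p=-\min\{\delta,s_x\},\qquad\text{respectively}\qquad p=-\min\Big\{\delta,\ \min_{\tau\in T}\big(s_x(\tau)+\delta\rho(\cdot,\tau)\big)\Big\}.$$
Let $E$ be the set of these indices and $K=\operatorname{cone}\{a_t:t\in E\}$. Then (1) holds for all $\delta$-activable sets exactly when $K\cap L=\{0\}$. It remains to show that this equality forces $K\subset L^\perp$.

Let $d\notin L$ and $\theta>0$. Since $x+\theta d\notin F$, the function $s_x-\theta a'd$ attains a negative minimum $-e$ at some $t$. We have $a_t'd>0$ and $e\le\theta\|a'd\|_\infty$. The function $e-\theta a'd$ activates $t$, so $t\in E$ if $\theta$ is small. Thus every $d$ with $a_t'd\le0$ on $E$ lies in $L$, and the bipolar theorem gives $L^\perp\subset\operatorname{cl}K$.

Consequently $\operatorname{ri}K=\operatorname{ri}\operatorname{cl}K$ is invariant under translations by $L^\perp$. If $K\not\subset L^\perp$, take $v\in\operatorname{ri}K\setminus L^\perp$. Then $0\ne Pv\in K\cap L$. $\square$

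The slacks of any two points of $\operatorname{ri}F$ are bounded by constant multiples of each other. So in $C(T)$ the criterion reads
$$\inf\{s_x(t):a_t\notin L^\perp\}>0$$
for one, equivalently every, $x\in\operatorname{ri}F$, with $\inf\emptyset=+\infty$. This contains the three cases of Theorem 1.3(ii). It is the counterpart, for inequality systems, of the conditions on the coincidence set of best approximations in [1, 2].

**Example 3.4** (Dependence on the space). Let $T=[-1,1]$.

(a) At $\sigma=\{tx\le|t|\}$ the mapping $\mathcal F_a^R$ is not lsc in $C(T)$; this system is [5, Example 3.9]. It is lsc in $\operatorname{Lip}(T)$, because for $\delta<1-|x|$ only $t=0$ satisfies (3).

(b) For $\sigma=\{tx_1+t^2x_2\le t^2\}$ we have $F=\{0\}\times(-\infty,1]$, and $s_x=\gamma t^2$ with $\gamma>0$ on $\operatorname{ri}F$. In $C^2(T)$ every index $\tau$ near $0$ is activable, since $\gamma(t-\tau)^2$ is close to $s_x$. For small $\delta$, strict convexity allows only one index to be activated at a time. As $a_t=(t,t^2)\notin L\setminus\{0\}$, the mapping $\mathcal F_a^R$ is lsc in $C^2(T)$. Hence the test of Corollary 3.3 is not necessary for smooth perturbations.

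We now turn to $C^k(T)$, where the bound $c+1$ of Theorem 3.2(iii) becomes decisive. Estimate (4) below is the usual remainder estimate for Kergin interpolation [10]; we include a direct proof.

**Lemma 3.5** (Polynomial majorants). *Let $f\in C^{2r}(B)$ and $t_1,\dots,t_r\in B$. There is a polynomial $q$ of degree at most $2r$ such that $q\ge f$ on $B$ and $q(t_i)=f(t_i)$ for all $i$. Its coefficients are bounded by $C\|f\|_{C^{2r}(B)}$, where $C$ depends only on $r$ and $B$.*

*Proof.* We claim that for $g\in C^\ell(B)$ and $z_1,\dots,z_\ell\in B$, not necessarily distinct, there is a polynomial $\pi$ of degree less than $\ell$, with coefficients bounded by $C_\ell\|g\|_{C^\ell}$, such that
$$|g(t)-\pi(t)|\le C_\ell\|g\|_{C^\ell}\prod_{i=1}^\ell|t-z_i|\qquad(t\in B).\tag{4}$$
For $\ell=0$ take $\pi=0$. For $\ell\ge1$ write
$$g(t)=g(z_\ell)+\sum_{h=1}^m(t-z_\ell)_h\,g_h(t),\qquad g_h(t)=\int_0^1\partial_hg\big(z_\ell+\theta(t-z_\ell)\big)\,d\theta .$$
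Here $\|g_h\|_{C^{\ell-1}}\le\|g\|_{C^\ell}$. Replacing each $g_h$ by its polynomial for the nodes $z_1,\dots,z_{\ell-1}$ proves the claim by induction.

Apply the claim to $f$ with $\ell=2r$, listing each $t_i$ twice, and set
$$q(t)=\pi(t)+C_{2r}\|f\|_{C^{2r}}\prod_{i=1}^r|t-t_i|^2.\qquad\square$$

**Theorem 3.6** (Smooth systems). *Let $T\subset\mathbb R^m$ be compact, and let $\sigma$ have coefficients in $C^k(T)$ with $k\ge2c+2$. The following are equivalent.*

(i) *$\mathcal F_a^R$ is lsc at $\sigma$ in $C^{2c+2}(T)$.*

(ii) *$\mathcal F_a^R$ is lsc at $\sigma$ in $C^k(T)$.*

(iii) *$F\subset\operatorname{Liminf}\mathcal F(a,b+q_j)$ whenever the $q_j$ are polynomials of degree at most $2c+2$, their coefficients tend to $0$, and the systems $(a,b+q_j)$ are consistent.*

*Proof.* The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate.

Suppose that (i) fails. By Theorem 3.2 there are $x\in\operatorname{ri}F$, sets $S_j$ of at most $c+1$ indices violating (1), and functions $p_j\to0$ in $C^{2c+2}(B)$ that activate $S_j$ at $x$. Apply Lemma 3.5 to $p_j$ with $r=c+1$, repeating points of $S_j$ if necessary. We obtain polynomials $q_j$ of degree at most $2c+2$, with coefficients tending to $0$, such that $q_j\ge p_j$ on $T$ and $q_j=p_j$ on $S_j$. Hence $q_j$ also activates $S_j$.

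Since (1) fails, $S_j$ carries a measure $\lambda_j\ge0$ for which $\int a\,d\lambda_j$ is a unit vector of $L$. By Lemma 3.1, (iii) fails. $\square$

Since $c\le n-1$ unless $F$ is a singleton, $2n$ derivatives always suffice. The next result shows that this many can be needed.

**Proposition 3.7** (Sharpness). *For every $c\ge0$ there are a compact set $T\subset\mathbb R^{c+2}$ and a system in $\mathbb R^{c+1}$, with polynomial coefficients and feasible set of codimension $c$, at which $\mathcal F_a^R$ is lsc in $C^{2c+2}(T)$ but not in $C^{2c+1}(T)$.*

*Proof.* **The case $c=0$.** Take $T=[0,1]^2$ and $\sigma=\{t_1t_2\,x\le t_1t_2\}$. Then $F=(-\infty,1]$, and $s_x=\gamma t_1t_2$ with $\gamma=1-x>0$ on $\operatorname{ri}F$.

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, compactly supported and equal to $1$ on $T$. The function $-\chi(t/\varepsilon)s_x(t)$ has $C^1$ norm $O(\varepsilon)$. It activates $t=(\varepsilon,\varepsilon)$, where $a_t\ne0$. So Theorem 3.2(ii) fails in $C^1(T)$.

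Now let $f=s_x+p\ge0$ on $T$, with $p$ small in $C^2(B)$. The second derivative of $f$ in the direction $(1,-1)$ is negative, so $f$ has no zero in the open square. On the side $t_1=1$ we have $\partial_2f>0$, so $f$ has no zero there with $t_2>0$. The side $t_2=1$ is symmetric. Thus $a_t=0$ at every zero of $f$ in $T$, and Theorem 3.2(ii) holds in $C^2(T)$.

**The case $c\ge1$.** Put $N=2c+2$ and write $t=(\xi,\eta,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^c$. Let $e_0,\dots,e_c\in\mathbb R^c$ be unit vectors with sum $0$, any $c$ of which are linearly independent. For $\varepsilon\in\{4^{-1},4^{-2},\dots\}$ and $i=0,\dots,c$ define
$$\beta_i^\varepsilon=\Big(\varepsilon,\frac{2i+1}{N}\varepsilon,0\Big),\qquad t_i^\varepsilon=\beta_i^\varepsilon+(0,0,\varepsilon^{N+1}e_i).$$
Let $T$ be the compact set formed by all the points $t_i^\varepsilon$ together with
$$\Delta=\{(\xi,\eta,0):0\le\eta\le\xi\le\tfrac12\},\qquad D=\{(0,0,\zeta):|\zeta|\le1\}.$$
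In the unknown $(w,l)\in\mathbb R^c\times\mathbb R$, consider
$$\sigma=\{\zeta'w+|\zeta|^2\,l\le\xi^2-\eta^N+|\zeta|^2,\ t\in T\}.$$
The inequalities indexed by $D$ force $w=0$ and $l\le1$, while $\eta^N\le\xi^2/4$ on $T$. Hence $F=\{0\}\times(-\infty,1]$ and $L=\{0\}\times\mathbb R$. At $x=(0,1-\gamma)$ with $\gamma>0$,
$$s_x=\xi^2-\eta^N+\gamma|\zeta|^2\ge\tfrac34\xi^2+\gamma|\zeta|^2\quad\text{on }T.\tag{5}$$

*Failure in $C^{N-1}(T)$.* Choose smooth compactly supported maps $\chi:\mathbb R\to[0,1]$ and $e:\mathbb R\to\mathbb R^c$ with $\chi=1$ on $[-2,2]$ and $e((2i+1)/N)=e_i$. Set
$$f_\varepsilon=(\xi-\varepsilon)^2-\big(1-\chi(\eta/\varepsilon)\big)\eta^N+\gamma\,\big|\zeta-\varepsilon^{N+1}e(\eta/\varepsilon)\big|^2 .$$
At a point of $T$ with $\chi(\eta/\varepsilon)<1$ we have $\xi\ge\eta>2\varepsilon$, and so $(\xi-\varepsilon)^2\ge\xi^2/4\ge\eta^N$. Thus $f_\varepsilon\ge0$ on $T$. Moreover $f_\varepsilon$ vanishes at $t_0^\varepsilon,\dots,t_c^\varepsilon$, and $\|f_\varepsilon-s_x\|_{C^{N-1}(B)}=O(\varepsilon)$. Since
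$$\sum_{i=0}^ca_{t_i^\varepsilon}=\big(0,(c+1)\varepsilon^{2N+2}\big)\in L\setminus\{0\},$$
Theorem 3.2(ii) fails.

*Lower semicontinuity in $C^N(T)$.* Fix $\gamma>0$, and regard $s_x$ as the polynomial in (5). Let $f=s_x+p\ge0$ on $T$, with $\|p\|_{C^N(B)}\le\delta$, and let $S$ be the set of zeros of $f$ in $T$. We prove (1) for small $\delta$. The constants in $O(\cdot)$ depend only on $c$, $\gamma$ and $B$.

By (5), $S$ lies within distance $O(\sqrt\delta)$ of the origin. Since $\beta_i^\varepsilon\in\Delta$ and $\nabla f=O(1)$,
$$t_i^\varepsilon\in S\ \Longrightarrow\ 0\le f(\beta_i^\varepsilon)=O(\varepsilon^{N+1}).\tag{6}$$

*Step 1: the points $t_i^\varepsilon\in S$ all have the same $\varepsilon$.* Let $t_i^\varepsilon\in S$ and $\varphi(\theta)=f(\theta\beta_i^\varepsilon)$ for $\theta\in[0,2]$. The points $\theta\beta_i^\varepsilon$ lie in $\Delta$, so $\varphi\ge0$. As $N\ge4$ and $\varepsilon^2=O(\delta)$, we have $\ddot\varphi=(2+O(\delta))\varepsilon^2$.

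Taylor's formula, (6) and $\varphi(1\pm\varepsilon)\ge0$ give $\dot\varphi(1)=O(\varepsilon^3)$. Expanding $\varphi(0)$ about $\theta=1$ now yields, for small $\delta$,
$$\varepsilon^2/2\le f(0)\le2\varepsilon^2.\tag{7}$$
At most one $\varepsilon\in\{4^{-1},4^{-2},\dots\}$ satisfies (7). Let $I=\{i:t_i^\varepsilon\in S\}$ for this value, with $I=\emptyset$ if there is none.

*Step 2: $I\ne\{0,\dots,c\}$.* Suppose otherwise. The function $\psi(\eta)=f(\varepsilon,\eta,0)$ is nonnegative on $[0,\varepsilon]$, and $\psi^{(N)}\le-N!+\delta\le-1$. Since $N$ is even, the mean value theorem for finite differences gives
$$\sum_{h=0}^N(-1)^h\binom Nh\psi(h\varepsilon/N)\le-(\varepsilon/N)^N .$$
The terms with even $h$ are nonnegative, and those with odd $h$ are $O(\varepsilon^{N+1})$ by (6). This is impossible for small $\delta$, because $\varepsilon=O(\sqrt\delta)$. In particular the vectors $e_i$, $i\in I$, are linearly independent.

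*Step 3: the zeros in $D$.* For small $\delta$ the Hessian of $f$ with respect to $\zeta$ has its eigenvalues in $[\gamma,3\gamma]$ throughout $B$. So $S\cap D$ contains at most one point $(0,0,\bar\zeta)$. We show that the relation
$$0\ne\bar\zeta=-\sum_{i\in I}\lambda_ie_i,\qquad\lambda_i\ge0,\tag{8}$$
is impossible.

Assume (8). Then $I\neq\emptyset$, and $\sum\lambda_i=O(|\bar\zeta|)$ by Step 2. Since $|\bar\zeta|<1$, we have $\nabla_\zeta f(0,0,\bar\zeta)=0$. With $v=\nabla_\zeta f(0)$, the Hessian bounds give
$$-v'\bar\zeta\ge\gamma|\bar\zeta|^2,\qquad f(0)\le\tfrac32\gamma|\bar\zeta|^2 .$$
By (7), $\varepsilon=O(|\bar\zeta|)$.

For $i\in I$, convexity in $\zeta$ and $f(t_i^\varepsilon)=0\le f(\beta_i^\varepsilon)$ imply $e_i'\nabla_\zeta f(\beta_i^\varepsilon)\le0$. Also
$$\nabla_\zeta f(\beta_i^\varepsilon)-v=\nabla_\zeta p(\beta_i^\varepsilon)-\nabla_\zeta p(0)=O(\delta\varepsilon).$$
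Therefore
$$\gamma|\bar\zeta|^2\le-v'\bar\zeta=\sum_{i\in I}\lambda_i\,e_i'v\le O(\delta)\,|\bar\zeta|^2,$$
which is false for small $\delta$.

To conclude, consider a nonnegative combination of the vectors $a_t=(\zeta,|\zeta|^2)$, $t\in S$, that lies in $L$. Its first component vanishes. By Step 3, a nonzero point of $S\cap D$ has weight zero in it. By Step 2, so do the points $t_i^\varepsilon$. Every remaining index has $a_t=0$. Hence (1) holds, and Theorem 3.2 applies. $\square$

## 4 Perturbing the left-hand side

An *open ray* is a set $\{\theta u:\theta>0\}$ with $|u|=1$. By *weights* on a finite set we mean nonnegative numbers with sum $1$. In the next proof, the reduction to a ray follows [5, Proposition 4.5]. The ray itself is handled by a projective change of variables and Lemma 2.1.

**Theorem 4.1** (Characterization of lsc for $\mathcal F_b^R$). *In every admissible space $U$, the mapping $\mathcal F_b^R$ is lsc at $\sigma$ if and only if one of the following holds.*

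(i) *$\sigma$ has a Slater point.*

(ii) *$F$ is a singleton.*

(iii) *$F$ is a nondegenerate interval of an open ray, and for each $x\in\operatorname{ri}F$ there is $\delta>0$ such that, for all weights $\lambda$ on a set that is $\delta$-activable at $x$,*
$$\Big|\sum_t\lambda_ta_t\Big|\le\delta\ \Longrightarrow\ \sum_t\lambda_tb_t=0.\tag{9}$$

*Proof.* *Necessity.* Assume that $\mathcal F_b^R$ is lsc at $\sigma$ and that (i) and (ii) fail.

If $F$ lies in no open ray, there are $x,y\in F$ with $x\notin\mathbb R_+y$. Hence there is $v$ with $v'y\le0<v'x$. For $\varepsilon>0$, the point $y$ solves $(a+\varepsilon v,b)$, and by (F1) every solution $z$ satisfies $v'z\le0$. So $x$ is lost, a contradiction. Thus $F$ is a nondegenerate interval of an open ray with direction $u$, and $L=\mathbb Ru$.

Suppose that the rest of (iii) fails at $x\in\operatorname{ri}F$. Then there are $p_j\to0$ in $U$ activating finite sets $S_j$, and weights $\lambda^j$ on $S_j$, such that
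$$\alpha_j:=\sum_t\lambda^j_ta_t\to0,\qquad\beta_j:=\sum_t\lambda^j_tb_t\ne0 .$$
We may assume that all the $\beta_j$ have the same sign. Define
$$a^j=a-p_j\frac{x}{|x|^2}-Q\alpha_j .$$
Then $a^j\to a$ and $b-(a^j)'x=s_x+p_j$. So $x$ solves $(a^j,b)$, with all the indices of $S_j$ active.

The vector $\sum_t\lambda_t^ja_t^j$ is annihilated by $Q$, and its inner product with $x$ is $\beta_j$. It therefore equals $\beta_jx/|x|^2$. Hence every solution $z$ of $(a^j,b)$ satisfies
$$\beta_j\big(x'z/|x|^2-1\big)\le0 .$$
All the points of $F$ on one side of $x$ are lost, a contradiction.

*Sufficiency.* Cases (i) and (ii) follow from Proposition 2.2. Assume (iii), with $u$ the direction of the ray. Suppose that consistent systems $(a^j,b)\to\sigma$ lose a point $u/\mu_0\in\operatorname{ri}F$. Choose $y_j\in\mathcal F(a^j,b)$.

We first check that $u'y_j>0$ for large $j$. Otherwise a subsequence of $(y_j,1)/|(y_j,1)|$ converges to some $(y,\mu)\ne0$ with $\mu\ge0$, $u'y\le0$ and $a'y\le\mu b$. If $\mu>0$, then $y/\mu\in F$. If $\mu=0$, then $y$ is a nonzero recession direction of $F$. In both cases $y$ is a positive multiple of $u$, a contradiction.

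In the unknown $(w,\mu)\in L^\perp\times\mathbb R$, consider the systems
$$\tilde\sigma_j=\{(Qa^j_t)'w-b_t\mu\le-(a^j_t)'u,\ t\in T\}.$$
They converge in $U^{n+1}$ to the system $\tilde\sigma$ built from $a$ in the same way. The map $(w,\mu)\mapsto(u+w)/\mu$ is a homeomorphism of $\{\mu>0\}$ onto $\{z:u'z>0\}$. Within these half-spaces it matches the solutions of $\tilde\sigma_j$ with those of $(a^j,b)$, and the solutions of $\tilde\sigma$ with those of $\sigma$.

It follows that $\tilde\sigma_j$ is consistent for large $j$, and that $(0,\mu_0)$ is lost along $(\tilde\sigma_j)$. The convex set $\mathcal F(\tilde\sigma)$ meets $\{\mu>0\}$ in a nondegenerate interval of the axis $\{0\}\times\mathbb R$. So this axis is its affine hull, and $(0,\mu_0)$ lies in its relative interior.

Apply Lemma 2.1 to $\tilde\sigma$, choosing the point $(0,\mu)$ that it provides with $\mu>0$. Then $x=u/\mu\in\operatorname{ri}F$, and the slack of $(0,\mu)$ in $\tilde\sigma$ is $\mu s_x$. We thus obtain $\delta_j\to0$, sets $S_j$ that are $\delta_j$-activable at $x$ for $\sigma$, and weights $\lambda^j$ on $S_j$ with
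$$\sum_t\lambda_t^jQa_t^j=0,\qquad\sum_t\lambda_t^jb_t\ne0 .$$
Since $a^j\to a$ uniformly, $\sum_t\lambda_t^jQa_t\to0$. Choose $r>0$ with $x\pm ru\in F$. Then $r|a_t'u|\le s_x(t)\le\delta_j$ on $S_j$. Hence $\sum_t\lambda_t^ja_t\to0$, which contradicts (9). $\square$

Condition (9) simplifies when perturbations can be localized. Call $U$ *local* if, for every $\bar t\in T$ and every finite set $E\subset T\setminus\{\bar t\}$, there is $\chi:T\to[0,1]$, equal to $1$ near $\bar t$ and to $0$ on $E$, such that $f\mapsto\chi f$ is a bounded operator on $U$. The spaces $C(T)$, $\operatorname{Lip}(T)$ and $C^k(T)$ are local.

**Corollary 4.2** (Local spaces). *If $U$ is local, alternative* (iii) *of Theorem 4.1 may be replaced by:*

(iii′) *$F$ is a nondegenerate interval of an open ray, and for each $x\in\operatorname{ri}F$ there is $\delta>0$ such that $b_t=0$ for every index $t$ that is $\delta$-activable at $x$.*

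*Proof.* Clearly (iii′) implies (iii). For the converse we may assume that there is no Slater point and that $F$ is a nondegenerate interval of an open ray. Suppose that functions $p_j\to0$ activate, at some $x\in\operatorname{ri}F$, indices $t_j$ with $b_{t_j}\ne0$. We show that (9) fails for every $\delta>0$.

By (F1) there are positive weights $\nu$ on a finite set $E$ with $\sum_\tau\nu_\tau(a_\tau,b_\tau)=0$. Each $\tau\in E$ is then active at every point of $F$. Since $F$ contains two distinct multiples of one vector, $b=0$ on $E$.

Let $\bar t$ be a cluster point of $(t_j)$, and take $\chi$ for $\bar t$ and $E\setminus\{\bar t\}$. Choose $j$ with
$$\chi(t_j)=1,\qquad\|\chi p_j\|\le\delta,\qquad|a_{t_j}-a_{\bar t}|\le\delta/2 .$$
The identity $s_x+\chi p_j=(1-\chi)s_x+\chi(s_x+p_j)$ shows that $\chi p_j$ activates $S=\{t_j\}\cup(E\setminus\{\bar t\})$.

Move the weight of $\bar t$, if it has any, to $t_j$. Then multiply all the weights by $1-\varepsilon$ and add $\varepsilon$ to the weight of $t_j$. For small $\varepsilon>0$, the resulting weights $\lambda$ on $S$ satisfy $|\sum_t\lambda_ta_t|\le\delta$ and $\sum_t\lambda_tb_t=\lambda_{t_j}b_{t_j}\ne0$. $\square$

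In $C(T)$ the last requirement of (iii′) is $\inf\{s_x(t):b_t\ne0\}>0$. It holds automatically when $T$ is finite, which recovers [5, Proposition 4.12]. In $\operatorname{Lip}(T)$ it says that $b$ vanishes at the indices satisfying (3). For smooth perturbations it becomes a second-order condition.

**Theorem 4.3** (Smooth systems). *Let $T\subset\mathbb R^m$ be compact, and let $\sigma$ have coefficients in $C^k(T)$ with $k\ge2$. Assume that $\sigma$ has no Slater point and that $F$ is not a singleton; otherwise $\mathcal F_b^R$ is lsc at $\sigma$. Then $\mathcal F_b^R$ is lsc at $\sigma$ in $C^k(T)$ if and only if both of the following hold.*

(a) *$F$ lies in an open ray.*

(b) *For each $x\in\operatorname{ri}F$ there is $\delta>0$ such that $b_t=0$ whenever $t\in T$ and $v\in\mathbb R^m$ satisfy*
$$s_x(t)\le\delta,\quad|v|\le\delta,\quad s_x(\tau)\ge s_x(t)+v'(\tau-t)-\delta|\tau-t|^2\ \text{ for all }\tau\in T.\tag{10}$$

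*In particular, lsc in $C^k(T)$ is equivalent to lsc in $C^2(T)$.*

*Proof.* Below, $C$ denotes constants that depend only on $B$. Let $p$ activate $t$, with $\|p\|_{C^k(B)}\le\delta$. Then $s_x(t)=-p(t)\le\delta$, and Taylor's formula gives
$$s_x(\tau)\ge-p(\tau)\ge s_x(t)-\nabla p(t)'(\tau-t)-C\delta|\tau-t|^2 .$$
So (10) holds with $C\delta$ in place of $\delta$.

Conversely, under (10) the polynomial
$$p(\tau)=-s_x(t)-v'(\tau-t)+\delta|\tau-t|^2$$
activates $t$ and has $C^k$ norm at most $C\delta$. Now apply Corollary 4.2. $\square$

The last example completes the proof of Theorem 1.4.

**Example 4.4** (Two derivatives are needed). Let $n=1$ and $T=[0,1]^2\cup\{(2,2)\}$. Take the inequalities $t_1t_2\,x\le2t_1t_2$ on the square and $-x\le-1$ at the isolated index. The coefficients are restrictions of $C^\infty$ functions, $F=[1,2]$, and there is no Slater point.

Let $1<x<2$. The isolated index is not $\delta$-activable for $\delta<x-1$, and $s_x=(2-x)t_1t_2$ on the square. The argument for $c=0$ in Proposition 3.7 applies to this slack. In $C^2(T)$, for small $\delta$, every $\delta$-activable index has $b_t=2t_1t_2=0$. In $C^1(T)$ the index $(\varepsilon,\varepsilon)$, at which $b_t\neq0$, is $O(\varepsilon)$-activable. By Corollary 4.2, $\mathcal F_b^R$ is lsc at this system in $C^2(T)$ but not in $C^1(T)$.
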